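# GRAPHON-PRESERVING IMPUTATION: A ZERO–ONE LAW FOR SPLITTING NETWORK DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cross-validation with random imputation replaces a fraction $w$ of the entries of an adjacency matrix by coin flips. The result is again a graphon network, but its signal is multiplied by $1-w$. We ask whether a rule that inspects the whole observed network can do better, and more generally which network models it can produce. The answer is a zero–one law, valid at every Hölder smoothness. Either the target model can be produced exactly, one entry at a time, or the worst-case total variation error of every rule tends to one. Hence the factor $1-w$ is optimal, and the models attaining it are exactly those of random imputation. A binary network also cannot be split, even approximately, into two independent informative networks. When the number of folds grows with the number of nodes $n$, the distortion becomes removable at the order $n^{1/(1+\beta)}\vee\sqrt{n\log n}$, where $\beta$ is the smoothness.

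## 1 INTRODUCTION

Most graphon estimators take a complete binary adjacency matrix as input. To cross-validate them, one must hold out some node pairs and then fill the holes. Li et al. (2020) use matrix completion. Cheng, Chen, Ma and Zhong (henceforth Cheng et al.) use independent $\mathrm{Ber}(\theta)$ variables. Their Lemma 1 identifies what this achieves: if a fraction $w$ is held out, the training network has probability matrix

$$w\theta\mathbf 1\mathbf 1^T+(1-w)\mathbf P. \tag{1}$$

It is a graphon network with the same latent positions and the same smoothness as the original.

Coin flips nevertheless look wasteful. Near $p_{ij}=\theta$, the observed entries retain a fraction $1-w$ of the Fisher information, whereas the imputed network retains only $(1-w)^2$. Could a more elaborate rule produce a graphon network with a slope closer to $\sqrt{1-w}$? Could it even produce separate, independent networks for training and validation?

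Earlier work suggests that it could. Smooth binary regression on a known grid is asymptotically equivalent to a Gaussian model (Grama and Nussbaum, 1998), in which information can be divided freely. Many copies of one experiment can dominate as many copies of another even when a single copy does not (Mu et al., 2021). For the balanced two-block model with growing degrees, the limiting mutual information per node agrees with that of a Gaussian matrix model (Deshpande et al., 2017). A graph with only two possible edge probabilities, both known, can be cloned into independent weaker graphs (Brennan et al., 2019). The closest negative result is that a Bernoulli variable cannot be thinned exactly (Dharamshi et al., 2025). Accordingly, Ancell et al. (2025) and Wang and Wang (2026) work with the dependent splits of Leiner et al. (2025). That result leaves open approximate rules that exploit smoothness and pool information across the network.

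This paper shows that such rules gain nothing when the latent positions are unobserved. We classify all fixed edge distributions that can be simulated from a graphon network with a held-out fold. Each can be simulated exactly, entry by entry, and for every other one the error tends to its largest possible value. We then let the number of folds grow and locate the order at which pooling information removes the distortion in (1).

## 2 MODEL SETUP

Let $\mathcal E$ be the set of $N=\binom n2$ node pairs. For $e=\{i,j\}$,

$$a_e\mid\mu\stackrel{\rm ind}{\sim}\mathrm{Ber}(p_e),\qquad p_e=f(\mu_i,\mu_j),$$

where the latent positions $\mu_1,\dots,\mu_n$ are independent and uniform on $[0,1]$. Write $\mathbf A=(a_e)$ and $\mathbf P=(p_e)$.

Fix $\beta,L>0$ and a nonempty open interval $\mathcal I\subseteq(0,1)$. The class $\mathcal F$ consists of the symmetric functions $f:[0,1]^2\to\mathcal I$ whose partial derivatives of orders $1,\dots,\lceil\beta\rceil-1$ are bounded by $L$, and whose derivatives of order $\lceil\beta\rceil-1$ are Hölder with exponent $\beta+1-\lceil\beta\rceil$ and constant $L$.

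Each pair joins the validation fold $\mathcal S$ independently with probability $w\in[0,1)$. For $K$ folds, $w=1/K$. We use independent assignment because it makes the entries of the randomly imputed network exactly independent given $\mathbf P$. The training data $\mathbf X$ have $X_e=a_e$ for $e\notin\mathcal S$ and $X_e=*$ for $e\in\mathcal S$.

A **rule** is any Markov kernel that turns $\mathbf X$ into an array $\mathbf Y=(Y_e)$. There is no restriction on its computational cost. Given $\mathbf P$ and $\mathcal S$, its output is independent of the validation entries.

A **target** is a family $\nu=(\nu_p)_{p\in\mathcal I}$ of probability measures on a measurable space, with $p\mapsto\nu_p(B)$ measurable for every event $B$. We would like the $Y_e$ to be independent with laws $\nu_{p_e}$. The smallest achievable error is

$$\Delta_n(\nu,w)=\inf_{\text{rules}}\ \sup_{f\in\mathcal F}\ \mathbb E_\mu\,\mathrm{TV}\Big(\mathrm{Law}(\mathbf Y\mid\mu),\ \bigotimes_e\nu_{p_e}\Big)\in[0,1]. \tag{2}$$

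This is a deficiency in the sense of Le Cam (1964), averaged over the latent positions. The expectation in (2) equals the total variation distance between the two joint laws of $(\mu,\mathbf Y)$. Comparing only the marginal laws of $\mathbf Y$ defines a quantity $\bar\Delta_n\le\Delta_n$.

## 3 EDGEWISE AND CROSS-FITTED IMPUTATION

An **edgewise rule** is given by three probability measures $\kappa_0,\kappa_1,\kappa_*$ and draws $Y_e\sim\kappa_{X_e}$ independently. It produces exactly the target

$$\nu_p=w\kappa_*+(1-w)\{(1-p)\kappa_0+p\kappa_1\}. \tag{3}$$

Random imputation is the edgewise rule that copies the observed entries and has $\kappa_*=\mathrm{Ber}(\theta)$.

A natural competitor imputes from an estimate of $\mathbf P$. Put

$$K_n^*=n^{1/(1+\beta)}\vee\sqrt{n\log n}.$$

Gao et al. (2015, Theorem 1.2) provide an estimator from a complete network such that, uniformly over $[0,1]$-valued graphons in a fixed $\beta$-Hölder ball,

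$$\mathbb E\sum_e(\hat p_e-p_e)^2\le C(K_n^*)^2. \tag{4}$$

We use it as follows, adapting the idea behind sample amplification of learning on one half of the data and hiding synthetic observations in the other (Axelrod et al., 2020, 2024).

1. Split $\mathcal E$ into $\mathcal E_1$ and $\mathcal E_2$ by independent fair coins.
2. Apply the estimator to the observed entries in $\mathcal E_1$, padded with zeros. Multiply by $2/(1-w)$ and truncate to the closure $\overline{\mathcal I}$ to obtain $\hat{\mathbf P}^{(1)}$. Fill each hole in $\mathcal E_2$ with an independent $\mathrm{Ber}(\hat p_e^{(1)})$ variable.
3. Apply the estimator to the completed entries in $\mathcal E_2$, padded with zeros. Multiply by $2$ and truncate to obtain $\hat{\mathbf P}^{(2)}$. Fill the holes in $\mathcal E_1$ from $\hat{\mathbf P}^{(2)}$.

**Lemma 1.** *Suppose $\overline{\mathcal I}\subset(0,1)$ and $w\le1/2$. For the undistorted target $\nu_p=\mathrm{Ber}(p)$, this rule has error at most $CwK_n^*$, where $C$ depends only on $\beta$, $L$ and $\mathcal I$.*

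**Computational cost.** The rule needs two graphon fits per fold. The estimator in (4) solves a combinatorial least squares problem, so we use Lemma 1 as a statistical benchmark. A faster estimator can be substituted, with its own error bound in place of (4).

## 4 THEORETICAL JUSTIFICATION

We first keep the number of folds fixed. No regularity is assumed of the target.

**Theorem 1.** *Fix $\beta$, $L$, $\mathcal I$, $w$ and $\nu$.*

*(a) If $\nu$ has the form (3), then $\Delta_n(\nu,w)=0$ for every $n$.*

*(b) Otherwise, $\Delta_n(\nu,w)\to1$.*

*If $p\mapsto\nu_p(B)$ is not affine for some event $B$, then even $\bar\Delta_n(\nu,w)\to1$.*

Taking Bernoulli measures in (3) answers our first question.

**Corollary 1.** *Let $\nu_p=\mathrm{Ber}(g(p))$. Then $\Delta_n(\nu,w)\to1$ unless*

$$g(p)=(1-p)g_0+pg_1,\qquad g_0,g_1\in[0,1],\qquad |g_1-g_0|\le1-w.$$

*The attainable functions with the largest slope are exactly $g(p)=w\theta+(1-w)p$ for $\theta\in[0,1]$.*

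Thus (1) describes precisely the best graphon training networks that can be built without the validation entries.

Cheng et al. let $K$ grow with $n$. To cover this regime, fix $\theta\in[0,1]$ and $\gamma\in[0,1)$, and consider

$$\nu_p^\gamma=\mathrm{Ber}\big(\gamma w\theta+(1-\gamma w)p\big).$$

This target keeps only a fraction $\gamma$ of the distortion in (1).

**Theorem 2.** *Suppose $\overline{\mathcal I}\subset(0,1)$ and $w=1/K$, where $K=K_n\ge2$.*

*(a) If $K/K_n^*\to\infty$, then $\Delta_n(\nu^\gamma,w)\to0$.*

*(b) If $K/\sqrt{n\log n}\to0$, then $\Delta_n(\nu^\gamma,w)\to1$.*

*(c) If $K/K_n^*\to0$, then $\Delta_n(\nu^0,w)\to1$.*

Parts (a) and (c) show that $K_n^*$ is the exact order of the number of folds needed for an undistorted training network. For $\beta\ge1$ the transition is all or nothing. Below the order $\sqrt{n\log n}$, no fixed fraction of the distortion can be removed, and above it all of the distortion can. The choice $K=n/5$ of Cheng et al. lies above the threshold for every $\beta$. Imputation with a constant $\theta$ does not exploit this: for a nonconstant graphon it moves $\mathbf P$ by order $n/K$ in Frobenius norm.

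The obstruction in Theorem 1 and Theorem 2(b) is a smooth perturbation $h$ of a constant graphon. It satisfies $\sum_eh_e^2\asymp n\log n$, yet it is undetectable because the positions are hidden. A nonlinear target would reveal it through a simple count, which forces affinity. Moreover, given the entire training data, the posterior mean of $h_e$ depends to first order on $X_e$ alone. A rule therefore cannot place signal on the held-out pairs, and changing observed entries destroys signal. This bounds the slope. The proofs are in the Appendix.

## 5 CASE STUDY: INDEPENDENT TRAINING AND VALIDATION NETWORKS

Networks with Poisson weights, or Gaussian weights of known variance, can be split into two independent networks on the same nodes (Ancell et al., 2025). Taking $w=0$ lets us ask whether a fully observed binary network can be split in this way, or converted to one of these models.

**Corollary 2.** *We have $\bar\Delta_n(\nu,0)\to1$ in each of the following cases.*

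*(a) $\nu_p=\nu'_p\otimes\nu''_p$, and neither factor is constant in $p$.*

*(b) $\nu_p$ is not constant in $p$, and is Gaussian for all $p$ or Poisson for all $p$.*

*Proof.* In (a), choose events for which $\nu'_p(B')$ and $\nu''_p(B'')$ are nonconstant. These two functions and their product cannot all be affine. In (b), affinity would express a Gaussian or Poisson law as a nontrivial mixture of two distinct laws of the same family, which is impossible. Apply Theorem 1. $\square$

The outputs may carry an arbitrarily small fixed fraction of the original signal, and need not determine the original network. Part (b) also shows that, at any smoothness, the graphon model is not asymptotically equivalent to a fixed model with Gaussian edge weights. This contrasts with regression on a known grid.

## 6 CONCLUSIONS AND DISCUSSIONS

For a fixed number of folds, random imputation gives the strongest possible graphon training network. Improving on it by a fixed fraction requires at least of order $\sqrt{n\log n}$ folds.

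The results are asymptotic, worst-case statements about dense networks. They concern the law of the training network, and do not imply that rules leaving the graphon model select tuning parameters badly. The slope bound and Theorem 2 require the latent positions to be preserved, as in (1), while Corollary 2 does not. For $\beta<1$ and $0<\gamma<1$, we have not located the threshold within the range from $\sqrt{n\log n}$ to $K_n^*$. Splits whose validation signal vanishes with $n$ also remain to be classified.

## REFERENCES

Ancell, E., Witten, D. and Kessler, D. (2025). Post-selection inference with a single realization of a network. arXiv:2508.11843.

Axelrod, B., Garg, S., Sharan, V. and Valiant, G. (2020). Sample amplification: Increasing dataset size even when learning is impossible. *ICML*.

Axelrod, B., Garg, S., Han, Y., Sharan, V. and Valiant, G. (2024). On the statistical complexity of sample amplification. *Annals of Statistics*.

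Banks, J., Moore, C., Neeman, J. and Netrapalli, P. (2016). Information-theoretic thresholds for community detection in sparse networks. *COLT*.

Brennan, M., Bresler, G. and Huleihel, W. (2019). Universality of computational lower bounds for submatrix detection. *COLT*.

Cheng, H., Chen, Y., Ma, P. and Zhong, W. Graphon cross-validation: Assessing models on network data.

Deshpande, Y., Abbe, E. and Montanari, A. (2017). Asymptotic mutual information for the balanced binary stochastic block model. *Information and Inference*.

Dharamshi, A., Neufeld, A., Motwani, K., Gao, L. L., Witten, D. and Bien, J. (2025). Generalized data thinning using sufficient statistics. *JASA*.

Gao, C., Lu, Y. and Zhou, H. H. (2015). Rate-optimal graphon estimation. *Annals of Statistics*.

Grama, I. and Nussbaum, M. (1998). Asymptotic equivalence for nonparametric generalized linear models. *Probability Theory and Related Fields*.

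Le Cam, L. (1964). Sufficiency and approximate sufficiency. *Annals of Mathematical Statistics*.

Leiner, J., Duan, B., Wasserman, L. and Ramdas, A. (2025). Data fission: Splitting a single data point. *JASA*.

Li, T., Levina, E. and Zhu, J. (2020). Network cross-validation by edge sampling. *Biometrika*.

Mu, X., Pomatto, L., Strack, P. and Tamuz, O. (2021). From Blackwell dominance in large samples to Rényi divergences and back again. *Econometrica*.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Verdú, S. and Han, T. S. (1994). A general formula for channel capacity. *IEEE Transactions on Information Theory*.

Wang, Z. and Wang, J. (2026). Fission cross-validation for binary networks. arXiv:2612.01092.

# Appendix

## S.1 PROOF

### S.1.1 PROOF OF LEMMA 1

*Proof.* Condition on $\mu$, the split, and $\mathbf X_{\mathcal E_1}$. The entries of $\mathbf Y_{\mathcal E_2}$ are then independent Bernoulli variables with means $p_e+w(\hat p_e^{(1)}-p_e)$. Their Kullback–Leibler divergence from the law of $\mathbf A_{\mathcal E_2}$ is at most

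$$w^2\sum_e\frac{(\hat p_e^{(1)}-p_e)^2}{p_e(1-p_e)}.$$

Unconditionally, the padded matrix in step 2 is a network with graphon $(1-w)f/2$. By (4), Pinsker's inequality and Jensen's inequality, replacing $\mathbf Y_{\mathcal E_2}$ by $\mathbf A_{\mathcal E_2}$ changes the joint law of $(\mu,\mathcal E_1,\mathbf X_{\mathcal E_1},\mathbf Y_{\mathcal E_2})$ by at most $CwK_n^*$ in total variation. Step 3 is a Markov kernel of these variables, so it does not increase this distance.

After the replacement, the padded matrix in step 3 has graphon $f/2$. Given $\mu$ and the split, it is independent of $\mathbf X_{\mathcal E_1}$. The same calculation then replaces $\mathbf Y_{\mathcal E_1}$ by $\mathbf A_{\mathcal E_1}$ at a further cost of $CwK_n^*$. $\square$

### S.1.2 A HIDDEN PERTURBATION

Theorem 1 and Theorem 2(b) rest on Lemma S.2, which follows from the counting bound in Lemma S.1. Conditioned second moments for planted partitions are standard (see Banks et al., 2016). Here we also need posterior moments of individual entries, uniformly over all pairs.

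Fix a compact interval $\mathcal I_0\subset\mathcal I$. The estimates in this subsection hold for large $n$, uniformly over $p\in\mathcal I_0$ and $w\in[0,1)$. Define

$$s_{\max}=\max_{p\in\mathcal I_0}\frac1{p\wedge(1-p)},\qquad q=40(4+2\beta),\qquad J=(q-1)s_{\max}^2,$$

$$k=\lceil n^{1/(4+2\beta)}\rceil,\qquad t=\frac{\log k}{400J},\qquad\delta^2=\frac{tk}n.$$

For large $n$ we have $t\ge1$, $k\le n^{1/4}$ and $\delta^2\le n^{-1/2}$.

Choose a nonzero smooth $\phi$, supported in $(0,1)$, with $|\phi|\le1$ and $\phi(1-x)=-\phi(x)$. Put $\phi_a(x)=\phi(kx-a+1)$. For $\mathcal C\subseteq[k]$, let

$$h(x,y)=\delta\sum_{a\in\mathcal C}\phi_a(x)\phi_a(y).$$

The $\phi_a$ have disjoint supports and $\delta k^\beta\to0$, so $p+h\in\mathcal F$ for large $n$.

Let $z_i=\lceil k\mu_i\rceil$ and $\sigma_i=\phi_{z_i}(\mu_i)$. These variables are all independent, each $\sigma_i$ is symmetric, and

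$$h_e:=h(\mu_i,\mu_j)=\delta\sigma_i\sigma_j\,1\{z_i=z_j\in\mathcal C\}.$$

When $\mathcal C=[k]$, put $\rho=\mathbb Eh_e^2=(\int\phi^2)^2t/n$, so that $N\rho\asymp n\log n$. The $h_e$ are centered and uncorrelated, and $\mathrm{Var}(\sum_eh_e^2)\le N\delta^4/k+2nN\delta^4/k^2$. Hence, in this case,

$$\sum_eh_e=O_p(\sqrt{N\rho}),\qquad\sum_eh_e^2=N\rho\,(1+o_p(1)). \tag{5}$$

Let $G$ be the event that each label in $[k]$ is used by at most $2n/k$ nodes. Chernoff's bound gives $P(G^c)\le k\exp(-n/(3k))$.

We identify graphs on $[n]$ with their edge sets and ignore isolated vertices. For a multigraph $U$, define

$$T(U)=\mathbb E\Big[1_G\prod_{e\in U}h_e\Big].$$

Write $F+H$ for the union of $F$ and $H$ with multiplicities.

**Lemma S.1.** *Let $F$ be a simple graph with at most two edges and with $\ell$ vertices. Uniformly in $F$ and $\mathcal C$, for large $n$,*

$$\sum_{H\subseteq\mathcal E,\ H\ne F}J^{|H|}T(F+H)^2\le n^{-\ell}k^{-1/2}.$$

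*Proof.* By independence,

$$T(U)=\delta^{|U|}\,P\big(G,\ z_i=z_j\in\mathcal C\text{ for all }\{i,j\}\in U\big)\prod_i\mathbb E\sigma_i^{\deg_U(i)}. \tag{6}$$

Thus $T(U)$ is nonnegative, increases with $\mathcal C$, and vanishes unless all degrees are even. Removing both copies of a doubled edge cannot decrease it. We may therefore take $\mathcal C=[k]$. Split the sum at $|H|=D:=\lceil k^{1/30}\rceil$.

*Small graphs.* Let $U=F+H$ have even degrees and $u$ vertices. A component with $u'$ vertices has $m'\ge u'$ edges. By (6), $n^uT(U)^2$ is at most the product over components of

$$n^{u'}\delta^{2m'}k^{2-2u'}=t^{u'}k^{2-u'}\delta^{2(m'-u')}.$$

If $u'\ge3$, this factor is at most $(tk^{-1/3})^{m'}$. If $u'=2$, the component is a doubled edge of $F$ and the factor is $t^2$. There are at most two such components.

Let $r$ count the edges in components with at least three vertices. Since $H\neq F$, we have $r\ge3$. Also $|H|\le r+2$ and $u\le D+2$. For given $u$ and $|H|$, there are at most $n^{u-\ell}u^{2|H|}$ choices of $H$. The terms with $|H|\le D$ therefore sum to at most

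$$n^{-\ell}(D+3)^2t^4\sum_{r\ge3}\{J(D+2)^2\}^{r+2}(tk^{-1/3})^r=n^{-\ell}k^{-3/5+o(1)}. \tag{7}$$

*Large graphs.* We have $T(F+H)\le T(F\triangle H)$ and $|H|\le|F\triangle H|+2$. So the remaining terms sum to at most $2^{-D}(2J)^2\,\Xi$, where

$$\Xi=\sum_H(2J)^{|H|}T(H)^2=\mathbb E\Big[1_G1_{G'}\prod_e(1+2Jh_eh_e')\Big]\le\mathbb E\Big[1_G\exp\Big(2J\sum_eh_eh'_e\Big)\Big].$$

Primes denote an independent copy of the latent positions.

Put $\lambda=2J\delta^2$ and $m_{ab}=\#\{i:z_i=a,\ z'_i=b\}$. Given $z$ and $z'$, the last exponential has expectation $\prod_{a,b}\psi(m_{ab})$, where

$$\psi(m)=\mathbb E\exp\Big(\lambda\sum_{i<j\le m}\xi_i\xi_j\Big),\qquad\xi_i=\sigma_i\sigma_i'.$$

The integrand is convex in each centered variable $\xi_i\in[-1,1]$, so replacing the $\xi_i$ by uniform signs cannot decrease $\psi$. With $Z$ standard normal and $\lambda m\le1/2$, this gives

$$\psi(m)\le\exp(-\lambda m/2)\,\mathbb E\cosh^m(\sqrt\lambda Z)\le\frac{\exp(-\lambda m/2)}{\sqrt{1-\lambda m}}\le\exp(\lambda^2m^2).$$

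Set $m_0=nk^{-1.99}$, so that $\lambda m_0\to0$. The pairs $(a,b)$ with $m_{ab}\le m_0$ together contribute a factor of at most $\exp(4J^2t^2k^{1/50})$.

For the other pairs, use $m_{ab}\le2n/k$ on $G$ to obtain

$$\psi(m_{ab})\le\exp(\lambda m_{ab}^2/2)\le k^{m_{ab}/200}.$$

Fix $z$ satisfying $G$, and let $n_a$ be the number of nodes with label $a$. For any $Q\subseteq[k]^2$ and integers $r_{ab}>m_0$, choosing the nodes in each of these disjoint classes gives

$$P\big(m_{ab}=r_{ab}\text{ for all }(a,b)\in Q\mid z\big)\le\prod_{(a,b)\in Q}\binom{n_a}{r_{ab}}k^{-r_{ab}}\le\prod_{(a,b)\in Q}(6k^{-1/100})^{r_{ab}}.$$

Summing over $Q$ and the $r_{ab}$, the expected contribution of these pairs is at most

$$\Big(1+\sum_{r>m_0}(6k^{-1/200})^r\Big)^{k^2}\le2,$$

because $m_0\ge\sqrt n$. Hence $\log\Xi=o(D)$, and the large graphs contribute less than any negative power of $n$. Together with (7), this proves the lemma. $\square$

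Let $P_0$ and $P_1$ denote probability under the graphons $p$ and $p+h$. Define the score

$$s_e=\frac{1\{X_e=1\}}p-\frac{1\{X_e=0\}}{1-p}.$$

**Lemma S.2.** *(a) Uniformly in $\mathcal C$, the laws of $\mathbf X$ under $P_0$ and $P_1$ have total variation distance $o(1)$.*

*(b) Let $\mathcal C=[k]$, and let $\mathbf W\in[-1,1]^{\mathcal E}$ be the output of any sequence of rules. Under $P_1$,*

$$\sum_eh_eW_e=\rho\sum_es_eW_e+o_p(1)\,\rho\Big(\sum_e|W_e|+\frac{n^{3/2}}{\log n}\Big).$$

*Proof.* Given $\mu$, the likelihood ratio of $\mathbf X$ is $\prod_e(1+h_es_e)$. Write $s^H=\prod_{e\in H}s_e$, and define $h^F$ similarly. For $F$ as in Lemma S.1, put

$$Z_F=\mathbb E_\mu\Big[1_G\,h^F\prod_e(1+h_es_e)\Big]=T(F+F)s^F+R_F,\qquad R_F=\sum_{H\ne F}T(F+H)s^H.$$

Under $P_0$, the $s_e$ are independent, centered and bounded by $s_{\max}$. The function $|R_F|^q$ is convex in each $s_e$. Replacing $s_e$ by $s_{\max}\varepsilon_e$, with independent uniform signs $\varepsilon_e$, therefore cannot decrease its expectation. Bonami's inequality (O'Donnell, 2014, Chapter 9) states that, for $q\ge2$,

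$$\Big\|\sum_Hc_H\varepsilon^H\Big\|_q^2\le\sum_H(q-1)^{|H|}c_H^2.$$

Lemma S.1 now gives

$$\|R_F\|_{L^q(P_0)}\le n^{-\ell/2}k^{-1/4}. \tag{8}$$

Since $P_1(G,\mathbf X=x)=P_0(\mathbf X=x)Z_\emptyset(x)$ and $Z_\emptyset=P(G)+R_\emptyset$, part (a) follows.

For (b), let $\Omega$ be the event that $|R_F|\le n^{-\ell/2}k^{-1/8}$ for every $F$. By (8) and Markov's inequality,

$$P_0(\Omega^c)\le n^4k^{-q/8}\le1/n.$$

By (a), $P_1(\Omega\cap G)\to1$.

Let $\langle\cdot\rangle$ denote expectation under $P_1$ given $G$ and $\mathbf X$, so that $\langle h^F\rangle=Z_F/Z_\emptyset$. If the edges of $F$ are disjoint, then $T(F+F)=\rho^{|F|}+O(P(G^c))$. If $F$ consists of two adjacent edges, then $T(F+F)\le t^2/n^2$. Recall that $\rho\ge1/n$ for large $n$. On $\Omega$, uniformly over pairs, it follows that

$$\langle h_e\rangle=\rho\{s_e+O(k^{-1/8})\},$$

$$\langle h_eh_{e'}\rangle=\begin{cases}\rho^2\{s_es_{e'}+O(k^{-1/8})\}&\text{for disjoint }e,e',\\ O(n^{-3/2})&\text{for adjacent }e,e'.\end{cases}$$

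Put $d_e=h_e-\rho s_e$. Then $\langle d_ed_{e'}\rangle$ is $O(k^{-1/8}\rho^2)$ for disjoint pairs, $O(n^{-3/2})$ for adjacent pairs, and $O(\delta^2)=O(n^{-1/2})$ for $e=e'$.

Each pair is adjacent to fewer than $2n$ others. Moreover, $\mathbf W$ is independent of $\mu$ given $\mathbf X$. Conditioning on $\mathbf W$ as well, we obtain

$$\Big\langle\Big(\sum_ed_eW_e\Big)^2\Big\rangle\le C\big(k^{-1/8}\rho^2\|\mathbf W\|_1^2+n^{-1/2}\|\mathbf W\|_1\big).$$

After division by $\rho^2(\|\mathbf W\|_1+n^{3/2}/\log n)^2$, the right side is $O(k^{-1/8}+1/\log n)$. Chebyshev's inequality completes the proof. $\square$

### S.1.3 PROOF OF THEOREM 1

Part (a) follows by using the edgewise rule. For the remaining claims, fix an event $B$ and put

$$g(p)=\nu_p(B),\qquad W_e=1\{Y_e\in B\},\qquad\overline W=N^{-1}\sum_eW_e.$$

**Lemma S.3.** *If $g$ is not affine on $\mathcal I$, then $\bar\Delta_n(\nu,w)\to1$.*

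*Proof.* For each fixed $M$, we construct graphons $f_1,\dots,f_M\in\mathcal F$, depending on $n$, with two properties. First, their laws of $\mathbf X$ are within $o(1)$ of a common law. Second, there are $M$ disjoint intervals such that, under the target for $f_j$, $\overline W$ lies in the $j$th interval with probability tending to one.

Under the common law, any rule gives one of these intervals probability at most $1/M$. Hence $\liminf\bar\Delta_n\ge1-1/M$, and letting $M\to\infty$ proves the lemma.

*Case 1: $g$ is discontinuous at some $p$.* Choose $p_n$ with $|p_n-p|\le n^{-3}$ and $|g(p_n)-g(p)|\ge b>0$. Put $\eta=b/(8M^2)$. Let $\chi_j:[0,1]\to[0,1]$ be smooth, equal to one up to $j/M$, and equal to zero beyond $j/M+\eta$. Take

$$f_j(x,y)=p+(p_n-p)\chi_j(x)\chi_j(y).$$

The laws of $\mathbf X$ are within $Nn^{-3}$ of the law under the constant graphon $p$. Under the $j$th target, $\overline W$ is within $2\eta+o_p(1)$ of $g(p)+(j/M)^2\{g(p_n)-g(p)\}$. These centers are at least $8\eta$ apart.

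*Case 2: $g$ is continuous but not Lipschitz on some compact subinterval.* Its modulus of continuity there satisfies $\omega(u)/u\ge\omega(u')/(2u')$ for $u\le u'$, by subadditivity. Thus $\omega(u)/u\to\infty$ as $u\to0$, and we can choose $u_n=o(1/n)$ with $n\omega(u_n)\to\infty$.

By the intermediate value theorem, there are $M$ constants within $u_n$ of each other whose $g$-values are at least $\omega(u_n)/M$ apart. Use these constant graphons. The divergences between their laws of $\mathbf X$ are $O(Nu_n^2)=o(1)$, while $\overline W$ has standard deviation $O(1/n)$ under each target.

*Case 3: $g$ is locally Lipschitz.* Since $g$ is not affine, there is a smooth $\varphi$, supported in a compact interval $\mathcal I_0\subset\mathcal I$, with $\int g\varphi''\ne0$. Use Section S.1.2 with this $\mathcal I_0$, and put $\Psi(p)=\mathbb Eg(p+\delta\sigma_1\sigma_2)-g(p)$. A change of variables and a Taylor expansion of $\varphi$ give

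$$\int\Psi\varphi=\frac{\delta^2}2\Big(\int\phi^2\Big)^2\int g\varphi''+o(\delta^2).$$

So $|\Psi(p_n)|\ge b\delta^2$ for some $p_n\in\mathcal I_0$ and a constant $b>0$.

Let $f_j=p_n+h$, with $\mathcal C=\{1,\dots,j\lfloor k/M\rfloor\}$. The first property follows from Lemma S.2(a). Under the $j$th target,

$$\mathbb E\overline W=g(p_n)+j\lfloor k/M\rfloor k^{-2}\Psi(p_n).$$

Consecutive means differ by at least a constant times $\delta^2/k=t/n$.

For $e=\{i,i'\}$ we have $|g(p_n+h_e)-g(p_n)|\le C\delta\,1\{z_i=z_{i'}\}$. Hence $\mathrm{Cov}(W_e,W_{e'})$ is $O(\delta^2/k^2)$ for adjacent pairs, and it is zero for disjoint pairs. Therefore

$$\mathrm{Var}(\overline W)\le\frac1N+O\Big(\frac{\delta^2}{nk^2}\Big)=O(n^{-2}).$$

Since $t\to\infty$, the second property follows. $\square$

**Lemma S.4.** *Suppose $g(p)=a+cp$. Then $\Delta_n(\nu,w)\to1$ unless $a\ge0$, $a+c\ge0$ and $c\le1-w$.*

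*Proof.* Fix $p\in\mathcal I$ and take $f=p+h$ with $\mathcal C=[k]$. Define

$$V=(N\rho)^{-1}\sum_eh_eW_e,$$

which is a function of $(\mu,\mathbf Y)$. Under the target, (5) and conditional independence give $(\overline W,V)\to(g(p),c)$ in probability.

Under any sequence of rules, Lemma S.2(b) gives $V=N^{-1}\sum_es_eW_e+o_p(1)$. We have $-1/(1-p)\le s_e\le1/p$, and $N^{-1}\sum_e\max(s_e,0)\to1-w$ in probability. Consequently,

$$-\frac{\overline W}{1-p}-o_p(1)\le V\le\min\Big\{\frac{\overline W}p,\ 1-w\Big\}+o_p(1).$$

The two laws of $(\overline W,V)$ therefore have total variation distance tending to one unless

$$-\frac{g(p)}{1-p}\le c\le\min\Big\{\frac{g(p)}p,\ 1-w\Big\}.$$

These are the three stated inequalities. $\square$

*Proof of Theorem 1.* Lemma S.3 is the last assertion of the theorem. For (b), suppose that $\Delta_n$ does not tend to one. By Lemma S.3,

$$\nu_p=(1-p)\alpha_0+p\alpha_1,$$

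where $\alpha_0$ and $\alpha_1$ are linear combinations of any two members of the family with distinct indices. They are signed measures of total mass one.

By Lemma S.4, both are nonnegative and $\mathrm{TV}(\alpha_0,\alpha_1)\le1-w$. Their common part $\alpha_0\wedge\alpha_1$ thus has mass at least $w$. Choose a probability measure $\kappa_*$ with $w\kappa_*\le\alpha_0\wedge\alpha_1$, and set

$$\kappa_x=\frac{\alpha_x-w\kappa_*}{1-w},\qquad x=0,1.$$

Then (3) holds. $\square$

### S.1.4 PROOF OF THEOREM 2

*Proof of (a).* Apply the rule of Lemma 1. Then replace each entry, independently with probability $\gamma w$, by a $\mathrm{Ber}(\theta)$ variable. The error is at most $CK_n^*/K$. $\square$

*Proof of (b).* Fix $p\in\mathcal I$ and take $f=p+h$ with $\mathcal C=[k]$. The assumption on $K$ gives

$$\sqrt{N\rho}=o(wN\rho),\qquad n^{3/2}/\log n=o(wN).$$

Under the target, $\mathbb E[Y_e-p\mid\mu]=(1-\gamma w)h_e+\gamma w(\theta-p)$. By (5) and conditional independence,

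$$\sum_eh_e(Y_e-p)=(1-\gamma w)\sum_eh_e^2+o_p(wN\rho). \tag{9}$$

Now let $\mathbf Y$ be the output of any sequence of rules. Let $\tilde X_e=X_e$ for $e\notin\mathcal S$ and $\tilde X_e=p$ for $e\in\mathcal S$. The same conditional variance calculation gives

$$\sum_eh_e(\tilde X_e-p)=(1-w)\sum_eh_e^2+o_p(wN\rho).$$

Put $W_e=Y_e-\tilde X_e$. On $\mathcal S$ we have $s_e=0$. Off $\mathcal S$, a nonzero $W_e$ has the opposite sign to $s_e$, and $|s_e|\ge1$, so $s_eW_e\le-|W_e|$.

Write $m=\sum_{e\notin\mathcal S}|W_e|$ for the number of altered entries. Since $|\mathcal S|=O_p(wN)$, Lemma S.2(b) gives

$$\sum_eh_eW_e\le-\rho m+o_p(1)\,\rho\,(m+wN)\le o_p(wN\rho).$$

Therefore, under the rule,

$$\sum_eh_e(Y_e-p)\le(1-w)\sum_eh_e^2+o_p(wN\rho). \tag{10}$$

By (5), (9) and (10), the event

$$\sum_eh_e(Y_e-p)>\Big(1-\frac{1+\gamma}2w\Big)\sum_eh_e^2$$

has probability tending to one under the target and to zero under the rule. $\square$

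*Proof of (c).* For $\beta\ge1$, this follows from (b). For $\beta<1$, we compare information densities, as in the converse argument of Verdú and Han (1994).

Reset $k=\lceil n^{1/(1+\beta)}\rceil$ and $\delta=c_0k/n$, where $c_0>0$ is a small constant. Define $\phi_a$, $z_i$, $\sigma_i$ and $G$ as before, with this $k$. The assumption on $K$ says that $wk\to\infty$. Fix $p\in\mathcal I$. For independent uniform signs $\zeta_{ab}=\zeta_{ba}$, $a<b$, let

$$f_\zeta(x,y)=p+\delta\sum_{a\ne b}\zeta_{ab}\phi_a(x)\phi_b(y).$$

Since $\delta k^\beta\le4c_0$, all these graphons belong to $\mathcal F$ when $c_0$ is small.

The quantities $(p_e-p)^2=\delta^2\sigma_i^2\sigma_j^2\,1\{z_i\ne z_j\}$ do not depend on $\zeta$. For some constant $c_1>0$, with probability tending to one, $\mu$ satisfies both $G$ and $\sum_e(p_e-p)^2\ge c_1k^2$. Fix such a $\mu$. All bounds below are uniform in this choice.

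Each sign affects at most $4n^2/k^2$ entries, so the two laws of its block have divergence $O(c_0^2)$. Take $c_0$ small enough that their total variation distance is at most $1/2$. This distance equals $\mathbb E|\mathbb E(\zeta_{ab}\mid\mathbf A)|$, and hence

$$\mathbb E\,\mathrm{Var}(\zeta_{ab}\mid\mathbf A)\ge1/2.$$

Reveal the held-out entries one at a time. By Pinsker's inequality, revealing $a_e$ increases the mutual information with $\zeta$ by at least twice the current expected posterior variance of $p_e$. This is at least $2\,\mathbb E\,\mathrm{Var}(p_e\mid\mathbf A)\ge(p_e-p)^2$. Averaging over $\mathcal S$ gives

$$\Gamma:=I(\zeta;\mathbf A)-I(\zeta;\mathbf X)\ge c_1wk^2,$$

so $\Gamma/k\to\infty$.

Define the information densities

$$\imath_A(\zeta,y)=\log\frac{P(\zeta\mid\mathbf A=y)}{P(\zeta)},\qquad\imath_X(\zeta,x)=\log\frac{P(\zeta\mid\mathbf X=x)}{P(\zeta)}.$$

Evaluated at $\mathbf A$ and $\mathbf X$ respectively, each is a sum of $\binom k2$ independent terms. Every term is at most $\log2$, and is below $-u$ with probability at most $\exp(-u)$. Both sums therefore have variance $O(k^2)$.

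Put $I_0=I(\zeta;\mathbf X)$ and

$$\mathcal B=\{\imath_A(\zeta,\mathbf Y)>I_0+2\Gamma/3\}.$$

Under the undistorted target, $P(\mathcal B)\to1$ by Chebyshev's inequality.

Under a rule, the joint law of $(\zeta,\mathbf X,\mathbf Y)$ has density $\exp(\imath_X)$ with respect to the law in which $\zeta$ is independent of $(\mathbf X,\mathbf Y)$. Under that independent law, $\mathcal B$ has probability at most $\exp(-I_0-2\Gamma/3)$, because $\mathbb E_\zeta\exp\{\imath_A(\zeta,y)\}=1$ for every $y$. Thus, under any rule,

$$P(\mathcal B)\le P(\imath_X>I_0+\Gamma/3)+\exp(-\Gamma/3)\to0.$$

The error in (2), averaged over $\zeta$ and $\mu$, tends to one uniformly over rules. Hence $\Delta_n(\nu^0,w)\to1$. $\square$
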